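# On Compressing All Wide, Spectrally Bounded Networks of Fixed Depth into Low-Rank or Sparse Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

*The success of low-rank and sparse compression is usually attributed to special structure in trained weights. We prove that, at fixed depth and large width, no such structure is needed. Consider a fully connected network of width $n$ with bounded spectral norms, bounded biases, and a standard activation such as ReLU or tanh. Its scalar output is measured on the scale of the product of the layer norms. For every $p,\varepsilon>0$ and all sufficiently large $n$, we construct a network with the same depth and activation, and no greater width, whose weight matrices all have rank at most $pn$. The construction is randomized, runs in polynomial time, and uses no data. On each fixed input of bounded norm, its root-mean-square error is at most $\varepsilon$. We can instead require at most $pn^2$ nonzero weights per layer or, for sigmoidal activations, at most $pn$ neurons per layer. The result applies even when no layer has a good low-rank plus sparse approximation. Its main ingredient is that later layers can remove the effect of Gaussian noise of any fixed variance. The width required by our proof is far beyond practical sizes.*

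## 1. Introduction

Large networks can often be replaced by much smaller ones with little loss of accuracy [8]. Two standard ways of doing so are to factor the weight matrices [9] and to prune them [11]. Yu et al. [22] unified these by writing each matrix as a low-rank part plus a sparse part, chosen to reconstruct the layer's feature maps.

These methods rest on a hypothesis about where the redundancy comes from: training is supposed to leave the weights or the features close to a simple structure. Existing guarantees make assumptions of this kind. They require small stable ranks, decaying feature spectra, stability to noise, or low-dimensional inputs. They do not explain what happens when every layer is, for example, an arbitrary orthogonal matrix.

Such a network appears to be incompressible. There are matrices of bounded spectral norm that remain far from every low-rank plus sparse matrix with few parameters (Proposition 1). Random sampling does not help directly either. Keeping a fraction $p$ of a layer creates noise of variance about $1/p$ at the next layer, which overwhelms the signal and biases the activations.

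We show that the network is compressible nevertheless. **At fixed depth and accuracy, every sufficiently wide network with bounded layer norms is approximated by an ordinary network of the same depth with an arbitrarily small fraction of the parameters.** The new layers can be made low-rank, or sparse, or, for sigmoidal activations, narrow. The number of multiplications in a forward pass falls in the same proportion. Theorem 1 gives the precise statement, including the normalization of the error. To our knowledge, it is the first such guarantee for arbitrary square layers under spectral norm bounds alone.

The proof has two main ideas. First, threshold neurons can be pruned so that the resulting error is exactly Gaussian. Second, the remaining layers can be widened by a constant factor so that they cancel the effect of this noise on the output. We then compress the next widened layer, and continue to the last one. As in the asymmetric reconstruction of [22, 23], later layers compensate for earlier ones. However, we preserve only the expectations of the feature maps.

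The result is asymptotic. It shows that width alone forces redundancy, but it does not account for the compression rates observed at practical widths.

## 2. Related Work

**Guarantees for pruning.** With one hidden layer, sampling neurons suffices [3]. For deeper networks, Baykal et al. [5] bound the size in terms of data-dependent sensitivities, and Suzuki et al. [18] use the decay of the feature spectra. El Cheairi et al. [10] obtain pruned subnetworks under conditions on the layer widths.

The closest recent result is by Shamir [16]. For layers of spectral norm at most one, his construction reduces the width of a layer to about $\|W\|_F^2/\varepsilon^2$, where $W$ is the next weight matrix. This is much stronger than our result when the stable ranks are small. For orthogonal layers it exceeds the original width.

**Guarantees from noise stability.** Arora et al. [2] show that networks which attenuate injected noise can be compressed. We assume no such stability. Theorem 2 creates the stability that we need, at a constant cost in width.

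**Guarantees from other restrictions.** Wang et al. [20] reduce analytic networks to width $O(\log^{k}(1/\varepsilon))$, where $k$ is the effective input dimension. Rauchwerger et al. [15] use weak regularity for a restricted class of dense networks. Both obtain uniform approximation. In our setting, a low-rank uniform approximation need not exist (Proposition 2).

**Bias correction.** Estimating nonlinear functionals under Gaussian noise is a classical problem [12, 13]. Adding noise and then extrapolating is the idea of SIMEX [6]. Daniely and Granot [7] pass estimators through smooth activations by Taylor expansion and products of independent copies. We use their device, but independent copies are not available to us. Lemma 3 replaces them by correlated copies, using a theorem of Stein [17].

## 3. Deep Compression Model

A network of depth $d$ and width $n$ computes

$$h_0=x\in\mathbf R^n,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\quad(1\le \ell\le d),\qquad f(x)=\frac{\langle a,h_d\rangle}{n}+a_0. \tag{1}$$

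We write $\|\cdot\|$ for Euclidean and spectral norms. The network is **$B$-bounded** if

$$\|W_\ell\|\le B,\qquad \|b_\ell\|\le B\sqrt n,\qquad \|a\|\le B\sqrt n,\qquad |a_0|\le B .$$

We use the same definition, with the same $n$, when the hidden layers have other sizes. Inputs satisfy $\|x\|\le B\sqrt n$, so a typical activation has constant size. For ReLU, dividing all activations by $\sqrt n$ gives the spectrally normalized setting of [4].

We call $\sigma$ **admissible** if it is Lipschitz and some finite combination

$$\varphi(t)=c_0+\sum_{i=1}^{m_\sigma}c_i\,\sigma(\lambda_it+\mu_i) \tag{2}$$

tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Tanh and the logistic function are admissible. So are ReLU, leaky ReLU, softplus and GELU, as one sees from $\sigma(t+1)-\sigma(t)$.

Throughout, a *constant* may depend on the parameters of a statement and on earlier choices in its proof. It never depends on $n$, the weights, or the input. We write $[t]_M$ for $t$ clipped to $[-M,M]$, so that

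$$(t-[t]_M)^2\le t^4/M^2. \tag{3}$$

**Programs.** Our intermediate models apply the original matrices to several channels at once. For $U\in\mathbf R^{n\times k}$, put $|U|=\|U\|_F/\sqrt n$. We call its rows *sites* and its columns *channels*.

A *program from layer $\ell$ to layer $m$* is a list of Lipschitz maps $\Psi_i:\mathbf R^{k_{i-1}}\to\mathbf R^{k_i}$, for $\ell<i\le m$. It sends $U_\ell$ to $U_m$ by

$$Z_i=W_iU_{i-1}+b_i\mathbf 1^\top,\qquad U_i=\Psi_i(Z_i),$$

where $\Psi_i$ acts on each row. For $m=\ell$ it is the identity. The maps $\Psi_i$ do not depend on $n$ or on the weights, so the Lipschitz constant of a program is bounded by a constant.

Suppose that two programs receive the same input. Then

$$|U_i-U_i'|\le|\Psi_i(Z_i)-\Psi_i'(Z_i)|+B\operatorname{Lip}(\Psi_i')\,|U_{i-1}-U_{i-1}'|.$$

It follows that

$$|U_m-U'_m|\le C\sum_i|\Psi_i(Z_i)-\Psi_i'(Z_i)|. \tag{4}$$

Here the $Z_i$ belong to the first program, and $C$ depends only on $B$, $d$, and the Lipschitz constants of the second.

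A program is **tame** if each of its maps has the form

$$\Psi(y)=\sigma(y_1)\,e+\Phi(y), \tag{5}$$

where $e$ is a fixed vector and $\Phi$ is bounded and Lipschitz. It is **bounded** if every $e$ is zero. The original network is a tame program with one channel. When $\sigma$ is bounded, we regard it as a bounded program.

## 4. Construction

We rebuild the layers from first to last. Suppose that the layers before $\ell$ are finished and produce a vector $u$. The remainder is a tame program whose first pre-activation $Z\in\mathbf R^{n\times k}$ is affine in $u$. Let (5) be its first map, and let $z=Vu+z^0$ be the first column of $Z$.

**Sketching the unbounded part.** A single large activation can carry much of the signal, so we cannot discard sites blindly. We retain a crude estimate at every site. The sparse version below uses randomized rounding, in the spirit of [1].

**Lemma 1.** *Let $V\in\mathbf R^{n\times m}$, with $m\le2n$ and $\|V\|\le C_0$. Let $p\in(0,1)$ and let $n$ be sufficiently large. There is a random matrix $\widetilde V$ with $\|\widetilde V\|\le C$, retaining every zero column of $V$, such that*

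$$\mathbb E\big((\widetilde V-V)u\big)_j^4\le C\|u\|^4/n^2\qquad\text{for all }u,j.$$

*We may require either $\operatorname{rank}(\widetilde V)\le pn/2$ or that $\widetilde V$ have at most $pn^2/2$ nonzero entries.*

*Proof.* For low rank, take $\widetilde V=(n/r)\Pi V$, where $\Pi$ is a uniformly random orthogonal projection of rank $r=\lfloor pn/2\rfloor$. For $w=Vu\ne0$, rotation invariance gives $\Pi w=\alpha w+\beta\omega$. Here $\alpha\sim\mathrm{Beta}(r/2,(n-r)/2)$, $|\beta|\le\|w\|$, and $\omega$ is uniform on the unit sphere of $w^\perp$. Both $\mathbb E(\alpha-r/n)^4$ and $\mathbb E\omega_j^4$ are $O(n^{-2})$, which proves the bound.

For sparsity, round the entries independently and without bias to adjacent points of $(K/\sqrt n)\mathbf Z$. The expected number of nonzero entries is at most

$$\frac{\sqrt n}{K}\sum_{i,j}|V_{ij}|\le \frac{2C_0n^2}{K}.$$

For a large constant $K$, the required sparsity holds with probability at least $3/4$. The errors are independent, centered, and bounded by $K/\sqrt n$. Hoeffding's inequality gives the fourth moment bound, and $\|\widetilde V-V\|=O(K)$ with probability at least $3/4$ [19, Theorem 4.4.5]. Conditioning on both events at most doubles the fourth moment. ∎

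Put $\tilde z=\widetilde Vu+z^0$ and $y_j=(Z_j,\tilde z_j)$. We replace $\Psi(Z_j)$ by

$$\sigma(\tilde z_j)e+R(y_j),\qquad R(y_j)=[\sigma(z_j)-\sigma(\tilde z_j)]_M\,e+\Phi(Z_j). \tag{6}$$

The function $R$ is bounded and continuous.

**Turning the remainder into bits.** We next express $R$ through threshold units.

**Lemma 2.** *Let $R:\mathbf R^k\to\mathbf R^{k'}$ be bounded and continuous, and let $C_0,\delta>0$. There are $\eta>0$, a vector $v_0$, and finitely many triples $(v_i,w_i,t_i)$, $1\le i\le J$, with the following property. If $\sum_{j=1}^n\|y_j\|^2\le C_0n$ and $|t_{ji}-t_i|\le\eta$, then*

$$\frac1n\sum_j\Big\|R(y_j)-v_0-\sum_iv_i\mathbf 1\{\langle w_i,y_j\rangle>t_{ji}\}\Big\|^2\le\delta^2 .$$

*Proof.* At most $C_0n/M^2$ of the points lie outside $[-M,M]^k$. Multiply $R$ by a compactly supported continuous cutoff equal to one on this cube, extend periodically, and take a Fejér mean. This gives a trigonometric polynomial bounded by $\sup\|R\|$ and arbitrarily close to $R$ on the cube. For large $M$, we can make its root-mean-square error at most $\delta/2$.

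The polynomial is a finite sum of terms $v\cos(\langle w,y\rangle+\theta)$. Approximate each cosine by a step function of $\langle w,y\rangle$, with values in $[-1,1]$ and jumps on $3\eta\mathbf Z\cap[-M',M']$. Moving each jump by at most $\eta$ preserves their order. The values therefore stay in $[-1,1]$, and the error on $[-M',M']$ stays $O(\eta)$. Only an $O(M'^{-2})$ fraction of the points fall outside this interval. Take $M'$ large and $\eta$ small. ∎

We draw each $t_{ji}$ independently and uniformly from $[t_i-\eta,t_i+\eta]$. The layer's output is then approximated by the matrix $U$ with rows

$$U_j=\sigma(\tilde z_j)e+v_0+\sum_iv_i\beta_{ji},\qquad \beta_{ji}=\mathbf 1\{\langle w_i,y_j\rangle>t_{ji}\}. \tag{7}$$

**Pruning with Gaussian error.** The laws $N(0,s_0)$ and $N(1,s_0)$ have total variation distance at most $s_0^{-1/2}$. Hence they have a coupling $(A^0,A^1)$ with

$$\Pr(A^0\ne A^1)\le s_0^{-1/2}.$$

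Draw an independent pair for each $(j,i)$, and replace $\beta_{ji}$ by

$$A^0_{ji}+(A^1_{ji}-A^0_{ji})\,\beta_{ji}. \tag{8}$$

If the two draws agree, the threshold unit has coefficient zero and can be deleted. For large $s_0$, almost all units are deleted. Yet, conditionally on the bits, (8) equals $\beta_{ji}$ plus independent $N(0,s_0)$ noise.

Each row of $U$ thus receives Gaussian noise of covariance $s_0\sum_iv_iv_i^\top$. We add independent Gaussian biases to bring this covariance to $sI$, where $s=1+s_0\sum_i\|v_i\|^2$. The pruned layer now outputs

$$U+\sqrt s\,\Xi, \tag{9}$$

where $\Xi$ is a standard Gaussian matrix independent of $U$. Theorem 2 below repairs the later layers so that they can use this output. Algorithm 1 collects the steps.

**Algorithm 1** Compression by pruning and repair

**Input:** a network (1), a rate $p$, and an accuracy $\varepsilon$.

**Output:** a compressed network of the same depth.

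```
Zero the outgoing weights of ⌈pn⌉ random neurons in each hidden layer.
for ℓ = 1 to d do
    Sketch the unbounded part of layer ℓ, as in (6).
    Express the remainder by threshold units, as in (7).
    Prune the threshold units by (8).
    Replace the program after layer ℓ using Theorem 2.
    Clip the Gaussian draws, and realize each surviving threshold by (2).
end for
Delete the neurons that have no outgoing weights.
```

## 5. Theoretical Analysis

**Theorem 1.** *Let $\sigma$ be admissible, $d,B\ge1$, and $p,\varepsilon\in(0,1)$. There are constants $n_0$ and $C$, depending only on these parameters, with the following property. For $n\ge n_0$, a randomized algorithm converts any $B$-bounded network $f$ of depth $d$ and width $n$ into a $C$-bounded network $g$ with activation $\sigma$, depth $d$, and width at most $n$, such that*

$$\mathbb E\,\big(g(x)-f(x)\big)^2\le\varepsilon^2\qquad\text{for every }\|x\|\le B\sqrt n. \tag{10}$$

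*The expectation is over the algorithm. Any one of the following may be required:*

*(a) every weight matrix of $g$ has rank at most $pn$;*

*(b) every weight matrix of $g$ has at most $pn^2$ nonzero entries;*

*(c) provided that $\sigma$ is bounded, every hidden layer of $g$ has at most $pn$ neurons.*

*The algorithm uses no data. It takes $O(n^3)$ real arithmetic operations and random draws in expectation.*

ReLU networks can also be narrowed on inputs whose activations are not too concentrated.

**Corollary 1.** *For ReLU, conclusion (c) holds if (10) is required only for inputs that also satisfy $\sum_jh_{\ell,j}(x)^4\le Bn$ in every hidden layer.*

**Remark 1.** Fix any distribution on the input ball. By Markov's inequality, with probability at least $1/2$ the network $g$ has mean squared error at most $2\varepsilon^2$ under that distribution. No calibration sample is involved, so the guarantee applies equally to training and test data.

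**Remark 2.** The hidden layers of $g$ can be built without knowing $a$, so they serve any number of outputs. For a classifier with $q$ outputs, an input with margin $\gamma$ changes its label with probability at most $4q\varepsilon^2/\gamma^2$. The theorem is informative when the margins in the normalization (1) do not vanish with $n$.

### 5.1. Independent Copies from Correlated Ones

From one noisy observation we can produce many copies by adding fresh noise, but they all share the original noise. We show that expectations of products of such copies can be extrapolated to the independent case, uniformly in the dimension.

For independent standard Gaussian vectors $\xi,\xi'$, let

$$T_\rho g(\xi)=\mathbb E_{\xi'}\,g\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big).$$

We use two known facts, both valid in every dimension.

- **Stein's theorem** [17, Chapter III, §2]. For $2\le q<\infty$, the semigroup $t\mapsto T_{e^{-t}}$ extends to a holomorphic family of contractions of Gaussian $L^q$ on the sector $|\arg t|<\pi/q$.
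- **Gaussian concentration** [19]. A real $\Lambda$-Lipschitz function $G$ satisfies $\|G-\mathbb EG\|_q\le C\Lambda\sqrt q$ for $q\ge1$, with an absolute constant $C$.

**Lemma 3.** *For every integer $D\ge2$ and every $\gamma>0$, there are $\rho_1,\dots,\rho_Q\in[1/2,1]$ and $c_1,\dots,c_Q\in\mathbf R$ such that, in every dimension and for all $g_0,\dots,g_{D-1}\in L^{2D}$,*

$$\Big|\sum_{q=1}^Qc_q\,\mathbb E\prod_iT_{\rho_q}g_i-\prod_i\mathbb Eg_i\Big|\le\gamma\prod_i\|g_i\|_{2D}.$$

*Proof.* Assume $\|g_i\|_{2D}=1$, and put $F(t)=\mathbb E\prod_iT_{e^{-t}}g_i$. By Stein's theorem and Hölder's inequality, $F$ is holomorphic and bounded by one on $|\arg t|<\pi/D$.

For real $t>0$, the function $T_{e^{-t}}g_i-\mathbb Eg_i$ has $L^2$ norm at most $e^{-t}$ and $L^{2D}$ norm at most $2$. By interpolation, its $L^D$ norm is at most $2e^{-t/D}$. Therefore

$$\Big|F(t)-\prod_i\mathbb Eg_i\Big|\le2De^{-t/D}.$$

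Choose $t_*$ so that the right side is at most $\gamma/2$.

The map $t(w)=\frac12\big(\frac{1+w}{1-w}\big)^{2/D}$ sends the unit disc onto the sector. Write $t_*=t(w_*)$, with $w_*\in(-1,1)$. The Taylor coefficients of $F(t(w))$ at zero have modulus at most one. Hence a Taylor polynomial whose degree depends only on $D,\gamma$ approximates $F(t_*)$ within $\gamma/4$.

Each of its coefficients is approximated by a finite difference at real points near $w=0$. Cauchy's estimates make this approximation uniform over all holomorphic functions bounded by one. Thus a fixed real combination of values $F(t_q)$ approximates $F(t_*)$ within $\gamma/2$. Since $t(0)=1/2<\ln2$, we may take every $t_q\in(0,\ln2)$. Set $\rho_q=e^{-t_q}$. ∎

We now use this to pass an estimator through one nonlinearity. Its mean may be arbitrarily large.

**Lemma 4.** *Let $\Psi:\mathbf R^k\to\mathbf R^{k'}$ be Lipschitz, and let $\Lambda,\delta>0$. There are integers $D,Q$, numbers $\rho_q\in[1/2,1]$, and a bounded Lipschitz map $\Phi:(\mathbf R^k)^{QD}\to\mathbf R^{k'}$ with the following property.*

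*Let $G(\xi,\zeta)\in\mathbf R^k$ be a $\Lambda$-Lipschitz function of independent standard Gaussian vectors of any dimensions, and let $z=\mathbb EG$. For $1\le q\le Q$ and $0\le i<D$, put*

$$X_{q,i}=G\big(\rho_q\xi_q+\sqrt{1-\rho_q^2}\,\xi_{q,i},\ \zeta_{q,i}\big).$$

*For each fixed $q$, the vectors on the right are independent standard Gaussians. Dependence between different values of $q$ is allowed. Then*

$$\big\|\mathbb E\big[\Psi(X_{1,0})+\Phi((X_{q,i})_{q,i})\big]-\Psi(z)\big\|\le\delta .$$

*Proof.* Convolve $\Psi$ with a sufficiently narrow rescaling of a real Schwartz function that has integral one and compactly supported Fourier transform. Since $\Psi$ is Lipschitz, the result $\widetilde\Psi$ satisfies $\sup\|\widetilde\Psi-\Psi\|\le\delta/4$.

There is a constant $\Omega$ such that every partial derivative of $\widetilde\Psi$ of order $r\ge1$ is bounded by $\Omega^r$. To see this, put one derivative on $\Psi$ and the others on the kernel, and apply Bernstein's $L^1$ inequality for band-limited functions.

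Define

$$H(y_0,\dots,y_{D-1})=\sum_{r=1}^{D-1}\frac1{r!}\,\nabla^r\widetilde\Psi(y_0)[y_1-y_0,\dots,y_r-y_0].$$

Let $X_0,\dots,X_{D-1}$ be independent copies of $G$. Given $X_0$, the expectation of $\widetilde\Psi(X_0)+H(X_0,\dots,X_{D-1})$ is the Taylor polynomial of $\widetilde\Psi$ at $X_0$, evaluated at $z$. By Gaussian concentration, the expected remainder is at most

$$\frac{\Omega^D\,\mathbb E\|X_0-z\|_1^D}{D!}\le\frac{(Ck\Lambda\Omega\sqrt D)^D}{D!}.$$

Fix $D\ge2$ so that this is at most $\delta/4$.

Expand $H$ using $y_i-y_0=(y_i-z)-(y_0-z)$. Each coordinate becomes a sum of a constant number of products $\prod_{i=0}^{D-1}\psi_i(y_i)$, where

$$|\psi_i(y)|\le C(1+\|y-z\|)^D.$$

The functions $g_i(\xi)=\mathbb E_\zeta\psi_i(G(\xi,\zeta))$ therefore have $L^{2D}$ norms bounded independently of $z$ and the dimensions. The expectation of such a product is $\prod_i\mathbb Eg_i$ on independent copies. On the $q$-th group of correlated copies it is $\mathbb E\prod_iT_{\rho_q}g_i$. Lemma 3, with $\gamma$ sufficiently small, gives

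$$\Big\|\sum_qc_q\,\mathbb EH(X_{q,0},\dots,X_{q,D-1})-\mathbb EH(X_0,\dots,X_{D-1})\Big\|\le\delta/4 .$$

Finally, obtain $H_M$ from $H$ by clipping every coordinate of every difference $y_i-y_0$ at level $M$. This function is bounded and Lipschitz. The copies have the same mean, so each moment of their differences is bounded by a constant. Cauchy–Schwarz and Chebyshev's inequality give $\mathbb E\|H-H_M\|\le C/M$ on each group. Choose $M$ so that $C\sum_q|c_q|/M\le\delta/4$, and set

$$\Phi=(\widetilde\Psi-\Psi)(y_{1,0})+\sum_qc_qH_M(y_{q,0},\dots,y_{q,D-1}).$$

The four errors sum to at most $\delta$. ∎

### 5.2. Removing Noise Through Many Layers

**Theorem 2.** *Let $P$ be a tame program from layer $\ell$ to layer $m$ with $k$ input channels, and let $B,s,\delta>0$. There are an integer $N$, a centered Gaussian law $\Gamma$ on $\mathbf R^N$, and a tame program $P'$ between the same layers, with $Nk$ input channels, such that*

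$$\big|\,\mathbb E\,P'(U+\sqrt s\,\Xi+\Theta_1,\dots,U+\sqrt s\,\Xi+\Theta_N)-P(U)\,\big|\le\delta \tag{11}$$

*for all $n$, all weights with $\|W_i\|\le B$, and all $U\in\mathbf R^{n\times k}$. Here $\Xi$ is a standard Gaussian matrix. Independently of it and of each other, the $nk$ vectors formed by corresponding entries of $\Theta_1,\dots,\Theta_N$ have law $\Gamma$. If $P$ is bounded, so is $P'$.*

*Proof.* We use induction on $m$, for all $s$ and $\delta$ at once. For $m=\ell$, take $N=1$ and $\Theta_1=0$.

Let $m>\ell$. Let $\Psi$ be the last map of $P$, and let $P^-$ be the program before it. Apply the induction hypothesis to $P^-$ with noise variance $4s$ and accuracy $\delta/(3+3B\operatorname{Lip}\Psi)$. Denote the resulting program by $P_0$ and its random output by $Y(\Xi,\Theta)$. Then

$$\big|\Psi(W_m\mathbb EY+b_m\mathbf 1^\top)-P(U)\big|\le\delta/3. \tag{12}$$

Write $\Theta$ as an entrywise linear image of standard Gaussian variables $\zeta$. Every row of $W_mY+b_m\mathbf 1^\top$ is then a $\Lambda$-Lipschitz function of $(\Xi,\zeta)$, for a constant $\Lambda$. Apply Lemma 4 to $\Psi$, with this $\Lambda$ and accuracy $\delta/3$.

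We must produce the copies in that lemma from the available observation $U+\sqrt s\,\Xi$. Take fresh independent standard Gaussian matrices $\Xi_q'$ and $\Xi_{q,i}'$, and put

$$\Xi_q=\frac{\Xi+\sqrt{4\rho_q^2-1}\,\Xi_q'}{2\rho_q},\qquad \Xi_{q,i}=\rho_q\Xi_q+\sqrt{1-\rho_q^2}\,\Xi'_{q,i}.$$

These are standard Gaussian matrices, and they are well defined because $\rho_q\ge1/2$. Moreover, $\sqrt{4s}\,\Xi_{q,i}$ equals $\sqrt s\,\Xi$ plus Gaussian noise independent of $\Xi$.

Run $QD$ copies of $P_0$ on separate channels. Copy $(q,i)$ uses $\Xi_{q,i}$ and its own independent copy of $\Theta$. Their joint input has the form in (11). As the last map, use

$$\Psi(y_{1,0})+\Phi((y_{q,i})_{q,i})$$

from Lemma 4. Applying the lemma at each site, and then (12), shows that the expected output is within $2\delta/3$ of $P(U)$.

The last map is tame, with copy $(1,0)$ listed first. In each earlier layer, however, every copy $c$ has its own term $\sigma(y_1^{(c)})e$. Replace this term by

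$$\Big(\sigma(y_1^{(1)})+\big[\sigma(y_1^{(c)})-\sigma(y_1^{(1)})\big]_M\Big)e .$$

The resulting program is tame, and its Lipschitz constants are bounded independently of $M$.

Before this replacement, all copies of $P_0$ have inputs with the same law. Thus, at each site, $y_1^{(c)}$ and $y_1^{(1)}$ have the same mean. Gaussian concentration gives $\mathbb E(y_1^{(c)}-y_1^{(1)})^4\le C$. By (3) and (4), the replacement changes the expected output by at most $C/M$. Choose $M$ to make this at most $\delta/3$.

If all the vectors $e$ in $P$ vanish, they vanish throughout the construction. ∎

### 5.3. Proof of Theorem 1

We first build a network of width at most $n+pn/4$ with root-mean-square error at most $\varepsilon/2$. We restore the width at the end.

**The induction.** After stage $\ell$, we have the following objects:

- $\ell$ random, finished hidden layers of width at most $2n$, with output $u_\ell(x)$;
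- a random affine map $\mathcal A_\ell$ taking $u_\ell$ to a matrix with $n$ rows and a constant number of channels;
- a tame program $P_\ell$ from layer $\ell$ to layer $d$, with one output channel.

For every outcome, the finished layers and $\mathcal A_\ell$ have linear parts of norm at most $C$ and offsets of norm at most $C\sqrt n$. In particular, $\|u_\ell(x)\|\le C\sqrt n$. The output at this stage is

$$f_\ell(x)=\frac1n\big\langle a,P_\ell(\mathcal A_\ell u_\ell(x))\big\rangle+a_0 .$$

At stage zero, $u_0=x$, $\mathcal A_0$ is the identity, and $P_0$ is the original network. At stage $d$ the program is empty, so $f_d$ is an ordinary network.

To pass from stage $\ell-1$ to stage $\ell$, fix $x$ and all earlier randomness. Use the notation of Section 4 with

$$u=u_{\ell-1}(x),\qquad Z=W_\ell\mathcal A_{\ell-1}u+b_\ell\mathbf 1^\top.$$

Let $P$ be $P_{\ell-1}$ without its first map. The function $U\mapsto\langle a,P(U)\rangle/n$ has a constant Lipschitz bound with respect to $|\cdot|$. We make five changes, each with root-mean-square effect at most $\varepsilon'=\varepsilon/(10d)$ on the output. The constants are chosen in the order given.

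*Step 1: sketching.* Draw $\widetilde V$ by Lemma 1, using its low-rank version for (a) and its sparse version for (b). For (c), we have $e=0$ and omit the sketch. Lemma 1 gives $\mathbb E(\tilde z_j-z_j)^4\le C$. By (3), the replacement (6) has mean squared error at most $C/M^2$ at each site. Choose $M$ large enough.

*Step 2: thresholds.* For every outcome, $\sum_j\|y_j\|^2\le Cn$. Apply Lemma 2 with sufficiently small $\delta$. This gives the matrix $U$ in (7), and fixes $J$ and $\eta$.

*Step 3: pruning and repair.* Set $s_0=(8Jm_\sigma/p)^2$ and apply (8), obtaining (9). Apply Theorem 2 to $P$, with the resulting $s$ and accuracy $\varepsilon'/(2B)$. Let $P_\ell=P'$. The matrices $\Theta_c$ do not depend on $x$, so they can be drawn once and used as biases.

Conditionally on $U$, the scalar output has bias at most $\varepsilon'/2$. It is also a $C/\sqrt n$-Lipschitz function of the standard Gaussian variables in (11), because $\|a\|/n\le B/\sqrt n$. Its variance is therefore at most $C/n$. For large $n$, this step has error at most $\varepsilon'$.

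*Step 4: ordinary neurons.* Clip $A^0_{ji}$, $A^1_{ji}$, and all the Gaussian biases at a level $M'$. Equal draws remain equal. These variables have constant variances and $P_\ell$ is already fixed, so the error tends to zero as $M'\to\infty$, uniformly in $n$. Fix a sufficiently large $M'$.

Next replace $\beta_{ji}$ by

$$\varphi\big(\lambda(\langle w_i,y_j\rangle-t_{ji})\big),$$

with $\varphi$ from (2). The function $\varphi$ is bounded, and $t_{ji}$ is independent of $y_j$ with density at most $1/(2\eta)$. Hence the mean squared error tends to zero as $\lambda\to\infty$, uniformly in $y_j$. Fix a sufficiently large $\lambda$. Each surviving threshold now uses $m_\sigma$ neurons, regardless of the accuracy required.

*Step 5: enforcing the budget.* The number of surviving thresholds is binomial, with mean at most

$$nJ/\sqrt{s_0}=pn/(8m_\sigma).$$

It exceeds $pn/(4m_\sigma)$ with probability $O(1/n)$. In that event, delete all the threshold units. All coefficients are now bounded, so this has root-mean-square effect $O(n^{-1/2})$.

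**The new layer.** Layer $\ell$ consists of at most $pn/4$ neurons realizing thresholds and, in cases (a) and (b), the $n$ sketch neurons $\sigma(\tilde z_j)$. All their pre-activations are affine in $u$.

Row $j$ of the input to $P_\ell$ is an affine function of the neurons attached to site $j$. This defines $\mathcal A_\ell$. Each site has a constant number of neurons with bounded coefficients, and $u\mapsto(y_j)_j$ has a linear part of bounded norm and an offset of norm $O(\sqrt n)$. The norm bounds of the induction follow.

In case (a), the new matrix has rank at most $pn/2+pn/4$. In case (b), its number of nonzero entries is at most $pn^2/2+(pn/4)(2n)=pn^2$. In case (c), the layer has at most $pn/4$ neurons, and $P_\ell$ is again bounded. Summing the $5d$ errors gives

$$\big(\mathbb E(f_d(x)-f(x))^2\big)^{1/2}\le\varepsilon/2 .$$

**Restoring the width.** Before running this construction, choose $\lceil pn\rceil$ sites uniformly at random in each hidden layer and set their outgoing weights to zero. The network remains $B$-bounded. The expected squared norm of the chosen coordinates of the original $h_\ell(x)$ is at most $2p\|h_\ell(x)\|^2$ for large $n$. Propagating these errors as in (4) bounds the root-mean-square change of the output by $C_1\sqrt p$, where $C_1$ depends only on $\sigma,d,B$.

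Decreasing $p$ strengthens the theorem, so we may assume $C_1\sqrt p\le\varepsilon/2$. In the compressed network, the neurons attached to the chosen sites have no outgoing weights. Indeed, $\mathcal A_\ell$ acts site by site, and Lemma 1 preserves zero columns. Deleting these neurons leaves width at most $n$.

**Running time.** The programs and all other constants are fixed in advance. Each stage uses a constant expected number of standard operations on matrices of size $O(n)$. The expected cost is $O(n^3)$. ∎

*Proof of Corollary 1.* Let $\sigma_M(t)=\min\{\max\{t,0\},M\}$. By (3), (4), and the fourth moment assumption, replacing ReLU by $\sigma_M$ changes the output by at most $C/M$. Choose $M$ so that this is at most $\varepsilon/2$. The activation $\sigma_M$ is bounded and admissible, so Theorem 1(c) applies with $p/2$ and $\varepsilon/2$. Each $\sigma_M$ neuron is the difference of two ReLU neurons. ∎

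## 6. Limits of Compression

### 6.1. Individual Layers

Theorem 1 cannot be obtained by approximating each weight matrix. The following is a standard counting argument.

**Proposition 1.** *There are absolute constants $p_0,B_0>0$ such that, for all large $n$, some $W\in\mathbf R^{n\times n}$ with $\|W\|\le B_0$ and $\|W\|_F^2=n$ satisfies*

$$\|W-L-S\|_F^2\ge n/4$$

*whenever $\operatorname{rank}(L)\le p_0n$ and $S$ has at most $p_0n^2$ nonzero entries.*

*Proof.* Fix the support of $S$ and factor $L$. The entries of $L+S$ are $n^2$ quadratic polynomials in at most $3p_0n^2$ variables. A family of $m$ quadratic polynomials in $v\le m$ variables has at most $(Cm/v)^v$ sign patterns [14, 21]. Including the choice of support, there are at most $\exp(O(p_0\log(1/p_0))n^2)$ patterns.

A random sign matrix agrees with a given pattern in at least three quarters of its entries with probability at most $e^{-n^2/8}$. Its spectral norm is $O(\sqrt n)$ with high probability [19]. For small $p_0$, some such matrix therefore disagrees with every pattern in at least $n^2/4$ entries. Divide it by $\sqrt n$. Each disagreement contributes at least $1/n$ to the squared error. ∎

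For isotropic inputs, the expected reconstruction loss $\mathbb E\|Wx-(L+S)x\|^2$ equals $\|W-L-S\|_F^2$. Thus the feature map objective of [22] stays large for this layer. Theorem 1 still compresses every sufficiently wide bounded network of fixed depth built from such layers.

### 6.2. Whole Networks

Two features of Theorem 1(a) are necessary. The error cannot be bounded on all inputs simultaneously, and the layer norms must be allowed to grow as $p\to0$.

**Proposition 2.** *Let $f(x)=\frac1n\sum_j\max\{x_j,0\}$, which is a $1$-bounded ReLU network of any depth $d$. Let $g$ be a depth-$d$ ReLU network whose first matrix has rank at most $pn$. Then*

$$\sup_{x\in[-1,1]^n}|g(x)-f(x)|\ge(1-p)/4 .$$

*If a random such $g$ is $C$-bounded and satisfies (10), then $C^{d+1}\ge(1/2-2\varepsilon)/\sqrt p$.*

*Proof.* Intersect the cube with the kernel of the first matrix. An extreme point $x$ of this intersection has at least $(1-p)n$ coordinates equal to $\pm1$. Hence $f(x)+f(-x)\ge1-p$, while $f(0)=0$ and $g(x)=g(-x)=g(0)$. This proves the first claim.

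For the second, let $\Pi$ project onto the row space of the first matrix. Then

$$|g(x)-g(0)|\le C^{d+1}\|\Pi x\|/\sqrt n.$$

For $x$ uniform on $\{\pm1\}^n$ and independent of $g$, we have $\mathbb E\|\Pi x\|^2\le pn$ and $\mathbb Ef(x)=1/2$. Applying (10) at $x$ and at $0$ gives $1/2\le2\varepsilon+C^{d+1}\sqrt p$. ∎

## 7. Conclusion

At fixed depth and fixed normalized accuracy, every sufficiently wide fully connected network with bounded layer norms and an admissible activation can be compressed by any prescribed factor. The result is an ordinary low-rank or sparse network, and a narrow one when the activation is bounded. This holds even if no individual layer can be approximated, so a network can be redundant in ways that layer-by-layer reconstruction cannot detect.

Our constants grow extremely fast with the depth and the compression rate, and we make no claim about practical widths. We leave open the best dependence of $n_0$ on these parameters, the extension to convolutional weight sharing, and whether ReLU networks can be narrowed without the moment condition of Corollary 1.
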